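# Linear Datalog and the Recursion Needed for MSO Queries over Trees

Claude

*Autonomous unpublished manuscript*

Gottlob and Koch proved that monadic datalog defines exactly the unary queries of monadic second-order logic (MSO) on finite ordered trees. Their programs use nonlinear recursion, and the number of recursive predicates grows with the query. We show that either feature can be removed.

Our main result is that every unary MSO query is definable by a *linear* datalog program of arity *two*. Here, linear means that each rule has at most one body atom mutually recursive with its head. The arity is optimal, and for any fixed $\varepsilon>0$ the program can be chosen to derive only $O(n^{1+\varepsilon})$ atoms on trees with $n$ nodes. If a body may contain only one intensional atom altogether, arity three suffices. The construction also shows that every regular language of ranked trees is recognized by a deterministic three-head tree-walking automaton, and is definable in first-order logic with deterministic transitive closure on pairs.

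Separately, we sharpen the theorem of Gottlob and Koch within monadic datalog: one recursive predicate, used at most twice per body, and a nonrecursive query predicate capture all unary MSO queries.

## 1. INTRODUCTION

Selecting nodes of a document tree is the basic operation in Web information extraction, and MSO is the usual standard for what a selection language should express. By [Gottlob and Koch 2004, Theorem 4.4], monadic datalog meets this standard. Later work extended the theorem to structures supplied with a tree decomposition of bounded width [Gottlob et al. 2010] and examined its dependence on the signature [Frochaux and Schweikardt 2013].

The programs behind the theorem simulate tree automata, so they join recursively derived facts about two subtrees. This is nonlinear recursion. In a *linear* program, each rule has at most one body atom that is mutually recursive with its head [Abiteboul et al. 1995]. This is the form of recursion associated with SQL (see [Shaikhha et al. 2026]). We call a program *strictly linear* if no body has more than one intensional atom of any kind.

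Gottlob and Koch observed in their Remark 5.11 that whether their normal form can be made strictly linear depends on the power of tree-walking automata. The answer turned out to be negative. These automata miss some regular tree languages [Bojańczyk and Colcombet 2008]. So do their extensions by nested pebbles [Bojańczyk et al. 2006], and so does first-order logic with monadic transitive closure [ten Cate and Segoufin 2010].

Sequential evaluation becomes possible with more memory, for example with unboundedly many invisible pebbles [Engelfriet et al. 2018]. One can also run an automaton with state set $Q$ by visiting larger subtrees first, storing $O(\log n)$ states. Through the correspondence between logarithmic space and linear datalog (cf. [Grädel 1992]), this gives linear programs whose arity grows with $\log|Q|$. To our knowledge, no bound on the arity that is independent of the query has been stated before.

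Our contributions, all for finite ordered trees over a finite alphabet, are these.

—Every unary MSO query has a linear program of arity two that derives $O(n^{1+\varepsilon})$ atoms, and a strictly linear program of arity three (Theorem 4.1). No negation or built-in arithmetic is used. By the separations above, two is the exact arity that linear datalog needs.

—For MSO queries with more free variables, only the nonrecursive query predicate of the linear program needs a larger arity (Corollary 4.6).

—Monadic datalog captures the unary MSO queries with two intensional predicates, only one of them recursive, and at most two intensional atoms per body. Neither bound of two can be lowered (Theorem 5.1).

—Deterministic tree-walking automata with three heads, or with two heads and one pebble, recognize all regular languages of ranked trees. The least arity of transitive closure that suffices to define all these languages is two (Theorem 6.1).

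We build on several known ideas. Computing in registers that already hold other data goes back to [Ben-Or and Cleve 1992]. Lemma 4.5 adapts the simulation of balanced formulas of size $s$ in $O(s^{1+\varepsilon})$ register operations from [Cleve 1991], with values coded by unit vectors as in [Cook and Mertz 2020]. Our decomposition of trees is a relative of those in [Gazit et al. 1988; Ganardi and Lohrey 2017]. Counters are coded by prime powers as in [Minsky 1961], and cycling through the digits of a head position is reminiscent of [Monien 1980].

Balancing and register programs together already suggest that some constant arity suffices. The difficulty in reaching two is that the balanced tree can be neither stored nor addressed by additional pointers. We give a decomposition that can be navigated with one position in the input and three small counters. The counters and the whole recursion stack then fit into a second position.

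Sections 2 and 3 give definitions and known results. Section 4 proves the main theorem, Section 5 treats monadic programs, and Section 6 draws the consequences for automata and transitive closure logic.

## 2. PRELIMINARIES

Trees are finite, nonempty, ordered, and labeled from a finite alphabet $\Sigma$. We use the signatures of Gottlob and Koch:

$$\tau_{rk}=\{\mathrm{root},\mathrm{leaf},(\mathrm{label}_a)_a,(\mathrm{child}_i)_i\}$$

for ranked trees, and

$$\tau_{ur}=\{\mathrm{root},\mathrm{leaf},(\mathrm{label}_a)_a,\mathrm{firstchild},\mathrm{nextsibling},\mathrm{lastsibling}\}$$

for unranked trees. On ranked trees, the relations of $\tau_{rk}$ are first-order definable in $\tau_{ur}$, and those of $\tau_{ur}$ are unions of conjunctive queries over $\tau_{rk}$. Unfolding the latter definitions changes only the extensional atoms of a rule. It therefore suffices to construct programs over $\tau_{ur}$.

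We view every tree as a binary tree, whose *left* and *right child* relations are firstchild and nextsibling. Through Section 5, the words parent, ancestor, subtree, depth and height refer to this view.

The *local type* of a node gives its label, which children it has, and whether it is the root, a left child or a right child. Each local type can be asserted by a conjunction of atoms with auxiliary variables. A missing left child is expressed by leaf, and a missing right child by lastsibling or root.

PROPOSITION 2.1 [Thatcher and Wright 1968; Doner 1970]. *For each MSO formula $\varphi(x_1,\dots,x_k)$ there are a finite set $Q$, a state $q_0\in Q$, a set $\mathit{Acc}\subseteq Q$, and maps $\delta_{a,I}:Q^2\to Q$ for $a\in\Sigma$ and $I\subseteq\{1,\dots,k\}$, with the following property. Given nodes $v_1,\dots,v_k$ of a tree $t$, assign states bottom-up, using $q_0$ for missing children and applying $\delta_{a,\{i\mid v_i=v\}}$ at a node $v$ labeled $a$. Then $t\models\varphi(v_1,\dots,v_k)$ iff the root receives a state in $\mathit{Acc}$.*

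We call $v_1,\dots,v_k$ the *flagged* nodes. We write $\delta_a$ for $\delta_{a,\emptyset}$, and $\mathrm{state}(v)$ for the state of $v$ when no node is flagged.

$\mathrm{FO{+}TC}^k$ is first-order logic with transitive closure of definable relations between $k$-tuples. $\mathrm{FO{+}DTC}^k$ allows this only for functional relations.

PROPOSITION 2.2 [ten Cate and Segoufin 2010]. *Some regular language of finite binary trees is not definable in $\mathrm{FO{+}TC}^1$.*

## 3. LINEAR DATALOG

### 3.1 Syntax and Semantics

A program is a finite set of safe, function-free Horn rules without constants or negation, under the least fixpoint semantics. Predicates occurring in heads are *intensional*. One of them, goal, defines the query. The *arity* of a program is the largest arity of an intensional predicate, and programs of arity one are *monadic*.

Draw an edge from the head predicate of each rule to each of its body predicates. Two predicates, possibly equal, are *mutually recursive* if each is reachable from the other by a nonempty path.

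DEFINITION 3.1. A program is *linear* if each body contains at most one atom whose predicate is mutually recursive with that of the head. It is *strictly linear* if each body contains at most one intensional atom. □

Gottlob and Koch use the word "linear" for the second notion.

### 3.2 The Limits of Arity One

The following lower bound is a routine consequence of Proposition 2.2.

PROPOSITION 3.2. *Some unary MSO query is not definable by any linear monadic program.*

PROOF. We show that all predicates of such a program are definable in $\mathrm{FO{+}TC}^1$, treating the strongly connected components of its predicate graph in order. Let $p_1,\dots,p_k$ form a component. After substituting definitions for earlier predicates, its rules read
$$p_i(x)\leftarrow\psi_i(x)\qquad\text{and}\qquad p_j(y)\leftarrow p_i(x),\psi_{ij}(x,y),$$
where the formulas $\psi_i$ and $\psi_{ij}$ are in $\mathrm{FO{+}TC}^1$. Kleene's state elimination expresses derivability of $p_j(y)$ from $p_i(x)$ by unions, compositions and reflexive transitive closures of the $\psi_{ij}$. Hence each $p_j$ is definable.

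Now take the query that selects the root exactly when the tree belongs to the language of Proposition 2.2. □

## 4. EXPRESSIVENESS AND COMPLEXITY OF LINEAR DATALOG ON TREES

A ground instance of a rule *fires* if its body holds in the least fixpoint. The number of instances that fire bounds the number of derived atoms.

THEOREM 4.1. *Let $\varphi(x)$ be a unary MSO query over $\tau_{rk}$ or $\tau_{ur}$, and let $\varepsilon>0$. Over the same signature, $\varphi$ is definable*

*(1) by a linear program of arity two in which $O(n^{1+\varepsilon})$ rule instances fire on trees with $n$ nodes, where the constant depends on $\varphi$ and $\varepsilon$; and*

*(2) by a strictly linear program of arity three.*

We first introduce machines that can be translated into such programs (Lemma 4.2). We then decompose the input tree (Lemma 4.3), and show how to navigate the decomposition (Lemma 4.4) and evaluate it (Lemma 4.5).

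### 4.1 Tour Machines

A depth-first traversal enters and leaves each node $v$ once. Number these events $1,\dots,2n$, and let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the numbers belonging to $v$. Put $N=2n+1$, and call $0,\dots,N-1$ *positions*. A position is represented by a node and a *tag* in $\{\mathrm{start},\mathrm{in},\mathrm{out}\}$. Position $0$ is the root with tag start.

A *tour machine* has a finite, possibly nondeterministic, control and finitely many registers. Each register holds a position, initially $0$. An instruction acts on one register, say with content $p$, and is of one of three kinds.

—A *local* instruction reports the tag and the local type of the node to the control, or moves to a specified position of the same node, its parent, or one of its children.

—$\mathrm{mul}(c,d)$, for constants $0\le d<c$, replaces $p$ by $(cp+d)\bmod N$ and reports $e=\lfloor(cp+d)/N\rfloor$.

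—$\mathrm{div}(c,e)$, for constants $0\le e<c$, replaces $p$ by $\lfloor(eN+p)/c\rfloor$ and reports $d=(eN+p)\bmod c$.

If $\mathrm{div}(c,e)$ reports $d$, then $\mathrm{mul}(c,d)$ undoes it. Local instructions suffice to test for $0$ and to add or subtract $1$ modulo $N$. The machine *selects* $v$ if it can reach a designated control state with $\mathrm{in}(v)$ in its first register.

LEMMA 4.2. *Let $\mathcal M$ be a tour machine with two registers.*

*(1) Its query is definable by a linear program of arity two in which $O(N+R)$ instances fire, where $R$ is the number of reachable configurations.*

*(2) It can be simulated by a three-register machine with only local instructions, which is deterministic if $\mathcal M$ is. Its query is definable by a strictly linear program of arity three.*

PROOF. (1) Tags are kept in predicate names, so a position occupies one argument. For each constant $c$ used by $\mathcal M$ and all $d,e<c$, define
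$$M_{c,d,e}(p,p')\iff cp+d=eN+p'.$$
Each integer $0\le z<cN$ has exactly one representation of either form. The atom for $z=0$ is $M_{c,0,0}(0,0)$. The atom for $z+1<cN$ arises from that for $z$ by two simultaneous changes:

—$(p,d)$ becomes $(p,d+1)$ if $d<c-1$, and $(p+1,0)$ otherwise;

—$(e,p')$ becomes $(e,p'+1)$ if $p'<N-1$, and $(e+1,0)$ otherwise.

The first position, the last position and the successor relation are unions of conjunctive queries over $\tau_{ur}$. Thus the $M$-predicates have a strictly linear definition, in which $O(N)$ instances fire.

For each control state $s$, let $S_s(x,y)$ say that the configuration $(s,x,y)$ is reachable. One rule derives the initial configuration. Each transition gives rules with one $S$-atom in the body, accompanied by extensional atoms for a local instruction, or by one $M$-atom for an arithmetic instruction. The predicate goal is obtained by projection.

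No $M$-predicate depends on an $S$-predicate, so the program is linear. The binary extensional relations and the relations $M_{c,d,e}$ are partial injections. Hence each $S$-atom occurs in the bodies of $O(1)$ instances that fire.

(2) Both arithmetic instructions convert one of the two representations of a number $z<cN$ into the other. Keep a spare register at $0$, and keep $d$ and $e$ in the control. Count the given representation down to zero, while counting the other one up using the spare register. Then count the result back into the original register. This uses only local instructions and leaves the spare register at $0$.

The rules for the reachable configurations of this machine have arity three and contain no $M$-atoms. □

### 4.2 A Decomposition of Small Height

Fix a power of two $m\ge2$, to be chosen later. Let $L=\lceil\log_mN\rceil$ and
$$\mathrm{cell}_j(p)=\lfloor m^jp/N\rfloor\qquad(0\le j\le L).$$
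This is the number formed by the first $j$ digits of $p/N$ in base $m$. In particular, $\mathrm{cell}_{j-1}(p)=\lfloor\mathrm{cell}_j(p)/m\rfloor$.

A position $p\ge1$ is *$j$-marked* if $\mathrm{cell}_j(p-1)\ne\mathrm{cell}_j(p)$. A node $v$ is $j$-marked if $\mathrm{in}(v)$ or $\mathrm{out}(v)$ is. A node is *$j$-critical* if it is $j$-marked, or if it has two children whose subtrees both contain $j$-marked nodes.

No node is $0$-critical, every node is $L$-critical, and for $j<L$ a $j$-critical node is $(j+1)$-critical. The *level* $\mathrm{lev}(v)\in\{1,\dots,L\}$ is the least $j$ for which $v$ is $j$-critical. Let $V_j=\{v\mid\mathrm{lev}(v)\ge j\}$.

We define connected sets of nodes, called *clusters*, recursively. The whole tree is a cluster. The level of a cluster $C$ is the least level of its nodes, and its nodes of that level are its *pivots*. The connected components left after deleting the pivots are again clusters, the *subclusters* of $C$. Every node is a pivot of exactly one cluster.

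The *top* of $C$ is its highest node. An *exit* of $C$ is a node outside $C$ whose parent is in $C$. A *neighbor* of $C$ is any node outside $C$ adjacent to a node in $C$.

LEMMA 4.3. *Let $C$ be a cluster of level $j$.*

*(1) $C$ is a component of $V_j$. If $D$ is a subcluster of $C$, then $\mathrm{lev}(D)>j$, the largest level of a neighbor of $D$ is $j$, and $D$ is a component of $V_i$ whenever $j<i\le\mathrm{lev}(D)$.*

*(2) $C$ has at most one exit.*

*(3) $C$ has fewer than $4m$ pivots and fewer than $8m$ subclusters.*

PROOF. (1) The first claim holds for the whole tree. Suppose it holds for $C$. A neighbor of $D$ is either a pivot of $C$, or a neighbor of $C$ and hence of level below $j$. Since $C$ is connected, some neighbor of $D$ is a pivot. All nodes of $D$ have level above $j$. This gives the claims about $D$, and the first claim follows by induction.

(2) An exit has level below $j$, so its subtree contains a $(j-1)$-marked node. Since $C$ is connected, two distinct exits would be incomparable and their lowest common ancestor would lie in $C$. That ancestor would be $(j-1)$-critical, a contradiction.

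(3) By (2), $C$ is a subtree with at most one subtree removed. The in- and out-positions of its nodes therefore form at most two intervals. Let $[p,p']$ be one of them. It contains no $(j-1)$-marked position, so $\mathrm{cell}_{j-1}$ is constant on $[p-1,p']$. Hence the monotone function $\mathrm{cell}_j$ takes at most $m$ values there, and $[p,p']$ contains at most $m-1$ positions that are $j$-marked.

Let $X$ consist of the $j$-marked nodes of $C$ and the exit, if there is one. Then $|X|\le2m-1$. A pivot outside $X$ has members of $X$ in the subtrees of both children, and at most $2m-2$ nodes can have this property. So there are at most $4m-4$ pivots. Finally, the top of a subcluster is the top of $C$ or a child of a pivot. □

Fix the automaton for $\varphi$ from Proposition 2.1, and let $H$ be the set of maps $Q\to Q$. The *value* $\mathrm{val}(C)\in H$ sends $q$ to the state of the top of $C$ when the exit is given state $q$ and no node of $C$ is flagged. If there is no exit, this map is constant.

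Let $D_1,\dots,D_\ell$ be the subclusters of $C$, in depth-first order of their tops. The *skeleton* of $C$ is the term $T(\text{top of }C)$, defined as follows.

—For a missing child, $T$ is the constant $q_0$. For the exit of $C$, it is a variable $\xi$.

—For a pivot labeled $a$ with possibly missing children $u,u'$, it is $\delta_a(T(u),T(u'))$.

—For the top of $D_i$, it is $f_i(T(u))$ if $D_i$ has an exit $u$, and $f_i(q_0)$ otherwise.

These cases suffice, because an exit of $D_i$ is a pivot or the exit of $C$. By Lemma 4.3 the skeleton has size $O(m)$, so it fits into a finite control.

Interpreting $f_1,\dots,f_\ell$ by elements of $H$ turns the skeleton into a function of $\xi$. This defines a map $F_C:H^\ell\to H$ with
$$\mathrm{val}(C)=F_C(\mathrm{val}(D_1),\dots,\mathrm{val}(D_\ell)).$$

### 4.3 Navigating the Decomposition

For now, consider machines with one position register $x$ and three counters $j,j',j''$. The counters can be incremented, decremented and tested for zero. Such a machine is *parked at $C$* if $x=\mathrm{in}(v)$ for a pivot $v$ of $C$ and all counters are zero.

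LEMMA 4.4. *A deterministic machine whose counters never exceed $L$ can park at the whole tree, starting from $x=0$. When parked at a cluster $C$, it can do each of the following:*

*(1) load the skeleton of $C$ into its control, and park at any specified pivot of $C$;*

*(2) park at the $i$-th subcluster of $C$, for a given $i$;*

*(3) if $C$ is a subcluster of $C'$, park at $C'$ and report the index of $C$ in $C'$.*

PROOF. *Reading digits.* For $s\ge1$, the $s$-th base-$m$ digit of $x/N$ is
$$\left\lfloor m\,(m^{s-1}x\bmod N)/N\right\rfloor.$$
It is the value reported by the last of $s$ consecutive instructions $\mathrm{mul}(m,0)$.

These instructions can be undone without remembering their reports. Indeed, $N$ is odd and $m$ is a power of two, so exactly one $e<m$ makes $eN+x$ divisible by $m$. For this $e$, the instruction $\mathrm{div}(m,e)$ inverts the last multiplication. The machine tries each $e$ in turn, undoing every attempt that reports a nonzero remainder.

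Suppose $j'=s$ and $j''=0$. The machine transfers $j'$ to $j''$, multiplying once per unit, and then transfers it back, undoing one multiplication per unit. It thereby reads the $s$-th digit and restores $x$, $j'$ and $j''$.

*Testing levels.* Suppose the machine can move back and forth between positions $p$ and $p'$ by a bounded number of local moves. It transfers $j$ to $j'$, compares the $j'$-th digits of $p/N$ and $p'/N$ after each unit, and then restores $j$. This tests whether $\mathrm{cell}_j(p)=\mathrm{cell}_j(p')$.

An interval $[p,p']$ with $p\ge1$ contains a $j$-marked position iff $\mathrm{cell}_j(p-1)\neq\mathrm{cell}_j(p')$. At a node $v$, apply this test to $\{\mathrm{in}(v)\}$, to $\{\mathrm{out}(v)\}$, and to $[\mathrm{in}(u),\mathrm{out}(u)]$ for each child $u$. All positions involved belong to nodes at bounded distance from $v$. So the machine can decide whether $v$ is $j$-critical. By repeating the test for $j-1$, it can compare $\mathrm{lev}(v)$ with $j$. These tests restore $x$ and the counters.

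*Traversing components.* At a node of $V_j$, the machine can now test which adjacent nodes belong to $V_j$. It can thus climb to the top of its component of $V_j$, which is the node whose parent is absent or outside $V_j$. It can then traverse the component depth-first. No stack is needed, since local types tell it from which child it is returning.

To park at the whole tree, it increases $j$ from $1$ until a traversal finds a node of level $j$. It stops at that node and clears $j$.

Each of (1)–(3) begins by increasing $j$ to the level of the current pivot, which is $\mathrm{lev}(C)$. While traversing $C$, the machine recognizes pivots and the exit by their levels. The tops of subclusters are the nodes of level above $j$ that are the top of $C$ or a child of a pivot.

(1) The traversal meets the symbols of the skeleton in prefix order, except for the argument $q_0$ of a subcluster without exit. The machine appends this $q_0$ whenever it leaves the top of a subcluster and the last symbol written is some $f_i$. A second traversal finds the specified pivot, where $j$ is cleared.

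(2) The machine stops at the top of $D_i$. It increments $j$ until its component of $V_j$ contains a node of level $j$. By Lemma 4.3(1), each component searched is $D_i$. It stops at such a node and clears $j$.

(3) The machine repeats the following round. It traverses $C$, checks whether some neighbor has level $j-1$, returns to the top of $C$, and decrements $j$. It stops after the first round that finds such a neighbor. By Lemma 4.3(1), $C$ is a component of $V_j$ during every traversal, and at the end $j=\mathrm{lev}(C')$.

The machine is still at the top of $C$. It performs the remainder of the depth-first traversal of $C'$ from there, counting the subclusters that come after $C$. It then parks at $C'$ and obtains the total number of subclusters from (1). The difference is the index of $C$. □

### 4.4 Evaluating the Decomposition

We now add a stack. A direct recursive evaluation would push the values of subclusters, so the stack alphabet would depend on $Q$ and $m$. The next lemma removes both dependencies.

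LEMMA 4.5. *A deterministic machine as in Lemma 4.4, with an additional stack over four symbols, can compute $\mathrm{val}(C)$ in its control. It starts and ends parked at $C$ with an empty stack. The stack has height at most $L$ and is accessed only when all counters are zero.*

PROOF. The control holds vectors $A\in\mathbb F_2^{H}$ and $B_i\in\mathbb F_2^{H^i}$ for $1\le i\le8m$. They are shared by all recursive calls. Write $[h]$ for the unit vector of $h\in H$, and identify $\mathbb F_2^{H^{i-1}}\otimes\mathbb F_2^H$ with $\mathbb F_2^{H^i}$. Let $\widehat F_C$ be the linear map with
$$\widehat F_C([h_1]\otimes\dots\otimes[h_\ell])=[F_C(h_1,\dots,h_\ell)].$$
For $\ell=0$, the empty tensor product is the scalar $1$.

Consider the following procedures, in which $B_0$ stands for the scalar $\beta$ of the current call.

> $\mathrm{Add}(C)$: for $\beta=0,1$ do the following.
>
> (a) Run $\mathrm{Step}(i)$ for $i=1,\dots,\ell$.
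>
> (b) Set $A:=A+\widehat F_C(B_\ell)$.
>
> (c) Run $\mathrm{Step}(i)$ for $i=\ell,\dots,1$.
>
> $\mathrm{Step}(i)$: set $B_i:=B_i+B_{i-1}\otimes A$; run $\mathrm{Add}(D_i)$; set $B_i:=B_i+B_{i-1}\otimes A$.

We claim that, whatever the initial vectors are, $\mathrm{Add}(C)$ adds $[\mathrm{val}(C)]$ to $A$ and restores $B_1,\dots,B_{8m}$.

Assume this for the subclusters, and put $h_i=\mathrm{val}(D_i)$. In characteristic two, the net effect of $\mathrm{Step}(i)$ is
$$B_i:=B_i+B_{i-1}\otimes[h_i],\qquad A:=A+[h_i].$$
The effect on the $B$-vectors is an involution that does not depend on $A$. Hence (c) undoes the changes that (a) made to them, and both rounds start with the same $B_1,\dots,B_{8m}$. After (a),
$$B_\ell=Z+\beta\,[h_1]\otimes\dots\otimes[h_\ell],$$
where $Z$ does not depend on $\beta$. The two executions of (b) therefore add, in total,
$$\widehat F_C(Z)+\widehat F_C(Z+[h_1]\otimes\dots\otimes[h_\ell])=[\mathrm{val}(C)]$$
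to $A$. The steps add each $[h_i]$ four times, which contributes zero. This proves the claim, including the base case $\ell=0$.

To call $\mathrm{Add}(D_i)$, the machine pushes one symbol recording $\beta$ and whether it is in (a) or (c). It then parks at $D_i$. When a call ends with a nonempty stack, the machine pops this symbol and uses Lemma 4.4(3) to return to the calling cluster and recover $i$. It reloads the skeleton and resumes. Thus neither the index nor the skeleton has to be stored on the stack.

All stack accesses take place while the machine is parked. Levels increase along nested calls, so the height is at most $L$. Started with $A=0$, the outermost call ends with $A=[\mathrm{val}(C)]$. □

### 4.5 Defining the Queries

PROOF OF THEOREM 4.1. We first describe a selecting machine with register $x$, three counters and a stack.

For $v\in C$, let $\mathrm{val}^v(C)$ be the value of $C$ when $v$ is flagged. The machine descends through the clusters. At $C$, its control holds a set $G\subseteq H$ such that
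$$t\models\varphi(v)\iff\mathrm{val}^v(C)\in G\qquad\text{for all }v\in C.$$
At the whole tree it takes $G=\{h\mid h(q_0)\in\mathit{Acc}\}$.

At $C$, it uses Lemmas 4.4 and 4.5 to obtain the skeleton and all the values $h_i=\mathrm{val}(D_i)$. It then makes one of the following nondeterministic choices.

—It chooses a pivot $v$ and computes $\mathrm{val}^v(C)$ from the skeleton, replacing the symbol $\delta_a$ of $v$ by $\delta_{a,\{1\}}$. If the result is in $G$, it moves to $v$ and selects it.

—It chooses a subcluster $D_i$, parks there, and replaces $G$ by
$$\{h\mid F_C(h_1,\dots,h_{i-1},h,h_{i+1},\dots,h_\ell)\in G\}.$$

The second choice preserves the invariant. Every node is a pivot of some cluster, so the machine selects exactly the nodes satisfying $\varphi$.

Next we pack the stack and the counters into a second register $y$. Take $0,1,2,3$ as the stack symbols, and code a stack $w$ by
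$$\sigma(\text{empty})=1,\qquad\sigma(wd)=120\,\sigma(w)+30d+1.$$
By induction, $\sigma(w)\equiv1\pmod{30}$ and $\sigma(w)+1\le2\cdot120^{|w|}$. After an initial increment, the register holds
$$y=\sigma(w)\,2^{j}\,3^{j'}\,5^{j''}.$$

The counter belonging to the prime $c$ is incremented by $\mathrm{mul}(c,0)$. The instruction $\mathrm{div}(c,0)$ reports zero exactly if that counter is positive, and in this case decrements it. Otherwise we undo the division.

The stack is accessed only when $y=\sigma(w)$. Pushing $d$ is then $\mathrm{mul}(120,30d+1)$. Popping is $\mathrm{div}(120,0)$, whose report identifies the symbol. If the quotient is zero, the stack was empty and we undo the division.

The simulation is correct as long as the codes stay below $N$. Assume without loss of generality that $\varepsilon\le1/2$, and choose $m\ge3600^{1/\varepsilon}$. Since $L<1+\log_mN$, every code satisfies
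$$y<2\cdot120^L\cdot30^L<7200\,N^{\varepsilon}.$$
The right-hand side is at most $N$ once $N\ge7200^2$. There are only finitely many smaller trees. The machine detects them by an initial walk of bounded length and answers from a table.

We have obtained a two-register tour machine for $\varphi$ with $O(N^{1+\varepsilon})$ reachable configurations. Lemma 4.2 gives both parts of the theorem. □

Queries of higher arity follow by the usual decomposition into paths (cf. [Bloem and Engelfriet 1997]).

COROLLARY 4.6. *Every MSO query $\varphi(x_1,\dots,x_k)$, $k\ge1$, over $\tau_{rk}$ or $\tau_{ur}$ is definable by a linear program in which goal occurs in no body and all other intensional predicates have arity at most two.*

PROOF. Take the automaton for $\varphi$. The condition $\mathrm{state}(v)=q$ is a unary MSO query, so Theorem 4.1 provides predicates $\mathrm{state}_q$ for it.

Let $\mathrm{path}_{q,q'}(u,w)$ say that $u$ is in the subtree of $w$, and that state $q$ at $u$ produces state $q'$ at $w$ when nothing outside the subtree of $u$ is flagged. These predicates are defined by the linear rules $\mathrm{path}_{q,q}(u,u)\leftarrow\mathrm{label}_a(u)$ and
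$$\begin{aligned}\mathrm{path}_{q,\delta_a(q',q'')}(u,z)\leftarrow{}&\mathrm{path}_{q,q'}(u,w),\ \mathrm{firstchild}(z,w),\ \mathrm{label}_a(z),\\&\mathrm{nextsibling}(z,w'),\ \mathrm{state}_{q''}(w'),\end{aligned}$$
together with the variants in which $w$ is the right child or the other child is missing.

Given $v_1,\dots,v_k$, let $W$ consist of the root, the $v_i$, and their lowest common ancestors. Then $|W|\le2k$. For each child $w'$ of a member of $W$, the subtree of $w'$ either avoids $W$ or contains a unique highest member $u$ of $W$. The *diagram* of the tuple records this arrangement, the local types and flags of the members of $W$, and the states of these members and their children. There are finitely many diagrams.

For each diagram of an accepted tuple, we write one goal rule. Its body asserts the recorded local types and edges. For each $w'$ it also contains $\mathrm{state}_q(w')$ in the first case, or $\mathrm{path}_{q,q'}(u,w')$ in the second, with the recorded states.

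Every accepted tuple satisfies the body of its rule. Conversely, a match of a body arranges the nodes, and hence the flags, as in the diagram. Bottom-up induction shows that the run has the recorded states, so it accepts. □

## 5. A NORMAL FORM WITH ONE RECURSIVE PREDICATE

By Proposition 3.2, monadic programs cannot do without nonlinear recursion. They can, however, confine all recursion to one predicate.

THEOREM 5.1. *A unary query over $\tau_{rk}$ or $\tau_{ur}$ is MSO-definable iff it is definable by a monadic program in which the only intensional predicates are $P$ and goal, goal occurs in no body, and each body has at most two $P$-atoms. In general, monadic programs need two intensional predicates, and they need two intensional atoms in some body.*

In contrast to the normal form TMNF of Gottlob and Koch, bodies here may contain many extensional atoms.

Spreading a state over many nodes is the idea behind defining regular languages with one set quantifier [Thomas 1982; Potthoff 1994]. In our setting the set must be generated by positive rules, each of which sees only two of its members. We arrange that these two members identify each other by the difference of their depths, as in a Sidon set.

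PROOF. Monadic datalog queries are MSO-definable [Gottlob and Koch 2004, Proposition 3.3]. For the converse, fix the automaton for $\varphi(x)$.

*Attributes.* We give each node $v$, with label $a$, eight attributes:

—two dummy attributes $\alpha$ and $\alpha'$, each with a single possible value;

—the states $s_0$ and $s_1$ of its left and right child ($q_0$ if missing), and their pair $s=(s_0,s_1)$;

—the set $g$ of states which, placed at $v$, lead to acceptance when nothing outside the subtree of $v$ is flagged;

—the sets $g_0=\{q\mid\delta_a(q,s_1)\in g\}$ and $g_1=\{q\mid\delta_a(s_0,q)\in g\}$.

Thus $t\models\varphi(v)$ iff $\delta_{a,\{1\}}(s)\in g$.

Consider all triples consisting of a *role* ("anchor" or "fork"), an attribute name, and a possible value of that attribute. Number them by *codes* $1,\dots,K$, and put $\Delta=2^{K+1}$.

*Key nodes.* Suppose $t$ has height at least $\Delta$. An *anchor* is a node whose depth is divisible by $\Delta$ and whose subtree has height at least $\Delta$. A *fork* is a non-anchor with anchors in the subtrees of both children. Anchors and forks are *key nodes*.

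The root is an anchor, and so is every ancestor of an anchor at a depth divisible by $\Delta$. Hence every key node other than the root has a proper key ancestor within distance $\Delta$. If a subtree contains an anchor, it contains one at distance less than $\Delta$ from its top. Otherwise it has height less than $2\Delta$.

Key nodes are closed under lowest common ancestors. So the subtree on either side of a key node has no key node or a unique highest one. In the latter case, its part outside the subtree of that highest key node is a path of fewer than $\Delta$ nodes, with anchor-free subtrees attached.

*Slots.* The *host* of an anchor is the anchor itself. The host of a fork is the leftmost of the highest anchors in its right subtree.

Distinct forks have distinct hosts. For suppose forks $v$ and $v'$ share a host $u$, with $v$ above $v'$. The highest anchors in the left subtree of $v'$ have the same depth as $u$. They lie in the right subtree of $v$ and to the left of $u$, a contradiction.

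Let $v$ be a key node and $\theta$ a code with the role of $v$. Take the leftmost downward path of length $\Delta$ from the host of $v$, and let $\mathrm{slot}(v,\theta)$ be the node $2^\theta$ steps along it. This node has depth $2^\theta$ modulo $\Delta$. It therefore determines $\theta$, then the host, and then $v$.

Let $P^*(t)$ be the set of nodes $\mathrm{slot}(v,\theta)$ such that $\theta$ gives the true value of an attribute of $v$. For trees of height less than $\Delta$, put $P^*(t)=\emptyset$.

*Inferences.* The attributes of key nodes, and the answer to the query, can be inferred as in the following table. There $v$ is a key node and $z$ is a non-key node. In rows 2, 6 and 8, $w$ is the nearest proper key ancestor of $v$ or $z$, which lies on side $i$ of $w$.

| | Conclusion | Premises |
|---|---|---|
| 1 | $\alpha$, $\alpha'$ or $g$ at the root | none |
| 2 | $\alpha(v)$ or $\alpha'(v)$ | $\alpha(w)$ and $\alpha'(w)$ |
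| 3 | $s_i(v)$ | $\alpha(v)$, and $s(u)$ for the highest key node $u$ on side $i$ of $v$ (or $\alpha'(v)$ if there is none) |
| 4 | $s(v)$ | $s_0(v)$ and $s_1(v)$ |
| 5 | $g_i(v)$ | $g(v)$ and $s_{1-i}(v)$ |
| 6 | $g(v)$ | $g_i(w)$ and $\alpha(w)$ |
| 7 | $\varphi(v)$ | $s(v)$ and $g(v)$ |
| 8 | $\varphi(z)$ | $g_i(w)$, and $s(u)$ for the highest key node $u$ on side $i$ of $w$ (or $\alpha(w)$ if there is none) |

The two premises of an inference always have different attribute names, and hence different codes. The dependencies are acyclic: first the dummies are inferred top-down, then the states bottom-up, and then the sets $g,g_0,g_1$ top-down.

Represent each attribute value by its slot, and each conclusion about $\varphi$ by the node concerned. Consider the ball of radius $10\Delta$ around the node representing a conclusion, with its edges and local types. By the distance bounds above, this ball together with the depths modulo $\Delta$ determines the key nodes involved, their roles and their slots. It also contains the part of the tree needed to compute the conclusion from the premises.

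*The program.* For each inference in each tree of height at least $\Delta$, we write one rule. In rows 7 and 8, we do so only if the node satisfies $\varphi$. The body describes the ball, with its edges and local types, and asserts $P$ at the slots of the premises. The head asserts $P$ at the center in rows 1–6, and goal at the center in rows 7 and 8.

For each tree of height less than $\Delta$ and each of its nodes satisfying $\varphi$, we add a goal rule whose body describes the whole tree. Up to renaming variables, there are finitely many rules.

By acyclicity, the program derives $P$ on all of $P^*(t)$ and goal on all nodes satisfying $\varphi$. To see that it derives nothing else, we show that these two sets form a model of the program on every tree $t'$.

A rule for a small tree matches only that tree. So let a rule obtained from an inference in $t$ match in $t'$, with $P$ interpreted as $P^*(t')$. The match preserves edges and local types, so it is an isomorphism of balls. We claim that it preserves depths modulo $\Delta$.

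In row 1 this holds because the ball contains the root. In the other rows, let $\theta\ne\theta'$ be the codes of the premises. Their slots are mapped to members of $P^*(t')$, with codes $\eta$ and $\eta'$, say. Depth differences are preserved, so
$$2^\theta-2^{\theta'}\equiv2^\eta-2^{\eta'}\pmod\Delta.$$
Both sides have absolute value below $\Delta/2$, so they are equal. A nonzero difference of two powers of two determines both powers. Thus $\eta=\theta$ and $\eta'=\theta'$, and the claim follows.

The match therefore carries the inference to an inference of the same form in $t'$. A slot determines its key node and its code, so the premises give true attribute values in $t'$. Hence the conclusion is true in $t'$ as well.

*Optimality.* One intensional atom per body does not suffice, by Proposition 3.2.

Now suppose goal is the only intensional predicate. Consider the query that selects the root iff the number of nodes is even, on one-letter paths of firstchild edges. On an even path, the only derived atom is $\mathrm{goal}(\mathit{root})$, so it is derived by a rule with an extensional body. If the path is long enough, the match of this body leaves some edge unused. Subdividing that edge preserves the match but makes the number of nodes odd, a contradiction. □

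## 6. TREE-WALKING AUTOMATA AND TRANSITIVE CLOSURE LOGIC

A $k$-head tree-walking automaton on ranked trees has a finite control and $k$ heads that move along edges. It reads the label and the child number under each head, and it cannot compare head positions. A *pebble* can be dropped on a node, detected there, and lifted. Several pebbles are *nested* if they are lifted in reverse order of placement.

We use the following result [Engelfriet and Hoogeboom 2007, Theorem 5.3]: on ranked trees, deterministic $k$-head tree-walking automata with nested pebbles recognize exactly the languages definable in $\mathrm{FO{+}DTC}^k$.

THEOREM 6.1. *Every regular language of ranked trees is*

*(1) recognized by a deterministic tree-walking automaton with three heads;*

*(2) recognized by a deterministic tree-walking automaton with two heads and one pebble; and*

*(3) definable in $\mathrm{FO{+}DTC}^2$.*

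*The number of heads in (2) and the arity in (3) are optimal.*

PROOF. Take a bottom-up automaton for the language, as in Proposition 2.1 with $k=0$. By Lemmas 4.4 and 4.5, a deterministic machine can park at the whole tree, compute its value $h$, and accept iff $h(q_0)\in\mathit{Acc}$. The coding in the proof of Theorem 4.1 turns it into a deterministic tour machine with two registers $x,y$.

A head can execute local instructions if the tag is kept in the control. It reaches adjacent siblings through their common parent, using child numbers and ranks. Thus Lemma 4.2(2) gives (1).

For (2), use one head for each register. To execute an arithmetic instruction on one register, drop the pebble under the other head and remember its tag. Move that head to position $0$, and use it as the spare register of Lemma 4.2(2). Afterwards, advance it along the tour until it finds the pebble. Lift the pebble and restore the tag.

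Part (3) follows from (2) and the theorem of Engelfriet and Hoogeboom. Optimality follows from the same theorem for $k=1$, together with Proposition 2.2. □

## 7. SUMMARY AND CONCLUSIONS

On finite ordered trees, unary MSO queries need very little recursion. Linear recursion on pairs of nodes suffices, with an almost linear number of derived atoms. Recursion on single nodes suffices with one recursive predicate used at most twice per body. Linearity and arity one cannot be had together.

These are results about expressive power and data complexity. The programs we construct are very large, and we claim no useful bound on their size. Theorem 5.1 is an exact characterization of the unary MSO queries, whereas Theorem 4.1 is an inclusion, since linear programs of arity two also define nonregular queries.

For strictly linear programs, the least sufficient arity is two or three, and we do not know which. The corresponding open question for automata is whether two heads without a pebble recognize all regular tree languages.
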